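# A short proof that rational objectives inherit approximation ratios on increasing families

Claude

*Autonomous unpublished manuscript*

**Abstract** Correa, Fernandes and Wakabayashi proved that, when the feasible sets of a problem are closed under taking supersets, an α-approximation for minimizing nonnegative linear functions yields an α-approximation for minimizing a quotient of two affine functions with nonnegative coefficients and positive denominator. We give a shorter proof, with the same ratio and the same bound on the running time. It rests on a sharper estimate for their subroutine: given a guess $c$ not below the optimal value $c^*$, the subroutine returns a solution of value at most $\max\{c,\alpha c^*\}$. It follows that the binary search for the exact case works unchanged, with no correction phase and no knowledge of α. The same estimate gives a short proof of their strongly polynomial version, which assumes a strongly polynomial algorithm for the linear problem that only adds and compares weights.

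**Keywords** Approximation algorithms · Fractional programming · Binary search

**Mathematics Subject Classification** 68W25 · 90C27 · 90C32

## 1 Introduction

This note concerns combinatorial problems in which a cost-to-benefit ratio is to be minimized. The classical way to treat them is to guess the optimal value $c$ and minimize the linear function "cost minus $c$ times benefit" [4]. If this linear problem can be solved exactly, the right guess can be located by binary search, as in Lawler's book [7], or by Megiddo's parametric search [8]. See [1] for a survey of the area.

Hashizume, Fukushima, Katoh and Ibaraki [6] carried this approach over to approximation algorithms, and Toledo [9] also studied parametric search with approximate subroutines. The method of [6] needs an algorithm whose guarantee survives negative weights, and the guarantees for covering and network design problems are usually proved only for nonnegative ones. Gubbala and Raghavachari [5] treated one such problem directly, that of finding a $k$-connected spanning subgraph of least average weight. Correa, Fernandes and Wakabayashi [2,3] then obtained a general theorem: if supersets of feasible sets are feasible, an algorithm for nonnegative weights suffices, and nothing is lost in the approximation ratio.

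Their proof is the only one we know of, and our purpose is to simplify it. We keep their subroutine, which truncates negative weights at zero. We also keep their idea of showing that the search either meets a good solution or retains the optimal value in its interval. Our contribution is a stronger estimate for the subroutine, with a shorter proof (Lemma 1), which makes most of the remaining argument unnecessary. No result of [2,3] is assumed.

### 1.1 Organization of the paper

Section 2 fixes the notation, explains which steps of the earlier proof disappear, and states the result. Section 3 contains the whole proof. Section 4 treats the strongly polynomial version, and Sect. 5 records two consequences.

## 2 Preliminaries

### 2.1 The setting

Let $U$ be a set of $n\ge 1$ elements, and let $f:2^U\to\{0,1\}$ be computable in polynomial time. Call $X\subseteq U$ *feasible* if $f(X)=1$. Throughout, $f$ is *increasing*: $U$ is feasible, and so is every superset of a feasible set. For a vector $w$, we write $w(X)=\sum_{e\in X}w_e$.

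We are given nonnegative integers $a_0,b_0$, and $a_e,b_e$ for $e\in U$. Put

$$A(X)=a_0+a(X),\qquad B(X)=b_0+b(X),\qquad \operatorname{ratio}(X)=A(X)/B(X),$$

and assume that $B(X)>0$ whenever $X$ is feasible. The problem MINRATIONAL asks for a feasible set of least ratio. We fix an optimal set $S^*$ and let $c^*=\operatorname{ratio}(S^*)$.

We have at our disposal a polynomial-time algorithm MINWEIGHT for the linear problem. Given nonnegative rational weights $w$, it returns a feasible set whose weight is at most α times the minimum. The factor $\alpha\ge1$ may depend on $U$ and $f$.

### 2.2 A first approach

Given a guess $c$, the subroutine of [3] produces a feasible set $S$. It is shown there that

$$\operatorname{ratio}(S)\le\alpha c\quad\text{whenever } c\ge c^*,$$

and the binary search branches on this inequality. Stopping at precision $\epsilon$ then guarantees only the value $\alpha(c^*+\epsilon)$. To remove the error, the authors add a second phase, whose analysis needs a strict form of the inequality and a precision scaled by α. Since α now enters the number of iterations, they introduce a further approximation algorithm to ensure that $\alpha\le n$.

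We branch instead on the inequality $\operatorname{ratio}(S)\le c$, as one would if the linear problem were solved exactly. If it holds, then certainly $c^*\le c$. It may fail even though $c^*\le c$, and the search then moves in the wrong direction. We will see that this can happen only when $S$ is already an α-approximate solution. So none of the additional steps above is needed.

### 2.3 Main result

We prove the main result of [3]: *in the setting of Sect. 2.1,* MINRATIONAL *has a polynomial-time α-approximation algorithm that calls* MINWEIGHT $O(\log a_{\max}+\log b_{\max}+\log n)$ *times.* Here $a_{\max}$ and $b_{\max}$ are upper bounds, at least 2, on the coefficients of $A$ and $B$. Theorem 1 gives the running time and Theorem 2 gives the ratio.

## 3 Approximating rational objectives

### 3.1 The algorithm

The following subroutine is the one of [3]. Its output is feasible because $f$ is increasing.

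```
AUXILIAR(c)
1  L ← {e ∈ U : a_e ≤ c·b_e}
2  w_e ← max{0, a_e − c·b_e} for each e ∈ U
3  return L ∪ MINWEIGHT(w)
```

The main algorithm is ordinary bisection, keeping the best set seen.

```
BISECT
1  best ← U;  left ← 0;  right ← ratio(best)
2  while right − left ≥ 1/B(U)² do
3      c ← (left + right)/2
4      S ← AUXILIAR(c)
5      if ratio(S) < ratio(best) then best ← S
6      if ratio(S) ≤ c then right ← c else left ← c
7  return best
```

### 3.2 Analysis of the running time

**Theorem 1** *Algorithm* BISECT *runs in polynomial time, and the number of its calls to* MINWEIGHT *is*

$$\lceil\log_2(A(U)B(U)+1)\rceil=O(\log a_{\max}+\log b_{\max}+\log n).$$

*Proof* After $i$ iterations the interval has length $A(U)/(2^iB(U))$, so the loop stops as soon as $2^i>A(U)B(U)$. The guess in iteration $i$ is $j\cdot\operatorname{ratio}(U)/2^i$ for an integer $0<j<2^i$. Hence all guesses and weights have polynomial size. □

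### 3.3 Analysis of the approximation ratio

**Lemma 1** *If $c\ge c^*$ and $S$ is the output of* AUXILIAR$(c)$*, then*

$$\operatorname{ratio}(S)\le\max\{c,\ \alpha c^*\}.$$

*Proof* Let $K=S^*\cap L$, and note that $K\subseteq S$. On $S^*\setminus K$ we have $w_e=a_e-cb_e$. As $A(S^*)=c^*B(S^*)$ and $c\ge c^*$, this gives

$$A(K)+w(S^*)\;=\;A(S^*)-c\,b(S^*\setminus K)\;\le\;c^*B(K).\tag{1}$$

Since $w$ vanishes on $L$, the guarantee of MINWEIGHT gives $w(S)\le\alpha\,w(S^*)$. Using this with $a_e\le w_e+cb_e$, and then $A(K)\le\alpha A(K)$ with (1), we obtain

$$A(S)\;\le\;A(K)+\alpha\,w(S^*)+c\,b(S\setminus K)\;\le\;\alpha c^*B(K)+c\,b(S\setminus K).\tag{2}$$

The lemma follows, because $B(K)+b(S\setminus K)=B(S)$. □

**Theorem 2** *Algorithm* BISECT *returns a feasible set of ratio at most $\alpha c^*$.*

*Proof* All sets seen by the algorithm are feasible. Suppose that all of them have ratio greater than $\alpha c^*$. Whenever *left* is moved to $c$, we then have $\operatorname{ratio}(S)>\max\{c,\alpha c^*\}$, so $c<c^*$ by Lemma 1. Whenever *right* is moved to $c$, we have $\operatorname{ratio}(\mathit{best})\le c$. Given the initial values, it follows that at the end

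$$\mathit{left}\;\le\;c^*\;<\;\operatorname{ratio}(\mathit{best})\;\le\;\mathit{right}.\tag{3}$$

But $c^*$ and $\operatorname{ratio}(\mathit{best})$ are distinct fractions with denominators at most $B(U)$, so they differ by at least $1/B(U)^2$. This contradicts the stopping rule. □

This completes the proof of the main result. The guarantee of MINWEIGHT was used only on the calls actually made. So if that guarantee depends on the weights too, α may be taken to be the worst factor among these calls.

## 4 Applying Megiddo's technique

The strongly polynomial version in [3, Sect. 4] follows from Lemma 1 in the same way. Suppose that MINWEIGHT is deterministic, and that it applies only additions and comparisons to the weights and to numbers derived from them. Following Megiddo [8], we run AUXILIAR on an indeterminate $x$ that stands for $c^*$. Every number that depends on $x$ is then an affine function of $x$. The comparisons that define $L$ and $w$ are treated like all the others, so no preliminary phase is needed.

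```
PARAMETRIC
1  C ← {AUXILIAR(0)};  left ← 0;  right ← ∞
2  run AUXILIAR(x); whenever it compares g(x) with h(x) do
3      if g − h is nonconstant and its root c lies in (left, right) then
4          S ← AUXILIAR(c);  add S to C
5          if ratio(S) ≤ c then right ← c else left ← c
6      continue with the outcome that holds throughout (left, right)
7  add to C the set returned by the run of line 2
8  return a set of least ratio in C
```

The open interval $(\mathit{left},\mathit{right})$ is never empty, and $g-h$ has constant sign on it when line 6 is reached. Thus the set of line 7 equals AUXILIAR$(x)$ for every rational $x$ in the final interval. In particular, it is feasible.

### 4.1 Analysis of the algorithm

**Theorem 3** *Suppose that* MINWEIGHT *is as above and takes at most $T\ge n$ steps, whatever the weights. Then* PARAMETRIC *returns a feasible set of ratio at most $\alpha c^*$ in $O(T^2)$ arithmetic steps. It is strongly polynomial if* MINWEIGHT *is.*

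*Proof* Each of the $O(T)$ comparisons in line 2 causes at most one call of cost $O(T)$. The coefficients of the affine functions arise from $O(T)$ additions, so all numbers have size polynomial in $T$ and the input size.

Suppose that every set in $C$ has ratio greater than $\alpha c^*$. We claim that $\mathit{left}<c^*<\mathit{right}$ throughout. This holds initially, since if $c^*=0$ then AUXILIAR$(0)$ has ratio 0 by Lemma 1. If *left* is moved to $c$, then $c<c^*$, again by Lemma 1. If *right* is moved to $c$, then $c^*<\operatorname{ratio}(S)\le c$. This proves the claim. Hence the set of line 7 is AUXILIAR$(c^*)$, whose ratio is at most $\alpha c^*$ by Lemma 1, a contradiction. □

## 5 Final remarks

As in [3], one obtains a $1/\alpha$-approximation for *maximizing* the ratio over the same feasible sets. If $A(U)=0$, every feasible set is optimal. Otherwise, exchange $A$ and $B$ and minimize. After the exchange, a feasible set may have denominator zero. Its numerator is positive, and we give it ratio $+\infty$. The proofs still apply, since $U$ and $S^*$ have finite ratio and (2) forces the set in Lemma 1 to have a positive denominator.

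When α is bounded away from 1, the number of calls can be made independent of $a$ and $b$ without restricting the operations of MINWEIGHT. Precisely, if we are given a rational $\epsilon\in(0,1]$ with $\alpha\ge1+\epsilon$, then $k=\lceil\log_2(n/\epsilon)\rceil$ calls suffice. The argument has two steps.

First, consider the algorithm from [3] that sorts the elements by nondecreasing weight and returns the shortest feasible prefix. If this prefix is nonempty, every feasible set contains its last element or a later one, because $f$ is increasing. So this is an $n$-approximation that only compares weights. Applying Theorem 3 to it, we get a feasible set $S_0$ with $\operatorname{ratio}(S_0)\le nc^*$, using $n^{O(1)}$ arithmetic steps and evaluations of $f$.

Second, start BISECT with $\mathit{best}=S_0$ and run exactly $k$ iterations. The final interval has length at most $\epsilon c^*$. If the output had ratio greater than $\alpha c^*$, then (3) would hold as before and give $\operatorname{ratio}(\mathit{best})\le(1+\epsilon)c^*\le\alpha c^*$, a contradiction.
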